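# Factorial lower bounds for Fourier space branch–and–bound over arbitrary cosets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kondor's algorithm for the quadratic assignment problem (QAP) searches a tree of cosets of $\mathbb S_n$ and prunes it using trace norms of Fourier coefficients. He left the size of the tree open and suggested two ways to reduce it: branching on other subgroups, and composing the objective with a polynomial.

We analyze both extensions at once, allowing an arbitrary subgroup and an arbitrary polynomial of degree $k$ at each node. When one matrix is Gaussian and the other is the adjacency matrix of a connected graph of bounded degree, with high probability $(n!)^{1-o(1)}$ nodes are needed whenever $k=o(n\log n)$, even to certify a constant factor approximation. The order $n\log n$ is sharp. On sufficiently good expanders, a lower bound of $(n!)^{1-\varepsilon}$ also holds when first order terms are maximized exactly.

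For two independent Gaussian matrices and $k=1$, with first order terms maximized exactly, the smallest cover by prunable cosets has size $n!/\exp(n^{3/4+o(1)})$ with high probability. The original subgroup chain attains this.

## 1 Introduction

Let $A,A'\in\mathbb R^{n\times n}$ be symmetric with zero diagonal. The **quadratic assignment problem** asks for

$$\mathrm{OPT}=\max_{\sigma\in\mathbb S_n}f(\sigma),\qquad f(\sigma)=\sum_{i<j}A_{\sigma(i),\sigma(j)}A'_{i,j}.\tag{1.1}$$

When $A'$ is the adjacency matrix of a cycle, this is the traveling salesman problem (TSP). We call a symmetric matrix **Gaussian** if its entries above the diagonal are independent standard normals.

Kondor [10] proposed solving (1.1) by branch–and–bound on the cosets of $\mathbb S_n>\mathbb S_{n-1}>\dots>\mathbb S_1$. On each coset, $f$ is bounded by a weighted sum of the trace norms of its Fourier coefficients. A refined version maximizes the first order part of $f$ exactly, as a linear assignment problem. A node costs only $O(n^3)$ operations, but the number of nodes was left to experiment.

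The same paper points out two sources of freedom in the method. The bound makes sense on a coset of any subgroup [10, §7.1]. It can also be applied to $\phi\circ f$ for a polynomial $\phi$, which is called **peak amplification** [10, §7.3]. A lower bound for the whole framework must therefore allow a different subgroup and a different polynomial at every node, all chosen with full knowledge of the instance.

We prove such a bound. Let $A$ be Gaussian and let $A'$ be the adjacency matrix of a connected graph of bounded degree. For every $\varepsilon>0$ there is a $\kappa>0$ such that, with high probability, polynomials of degree $\kappa n\log n$ cannot prune *any* coset of size at least $(n!)^\varepsilon$ (Theorem 6.1). If the graph is a sufficiently good expander, the same holds for the refined bound. Conversely, any fixed positive multiple of $n\log n$ in the degree saves a power of $n!$. A large multiple certifies a nearly optimal upper bound at the root (Theorem 6.2).

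The proof has three parts. (a) Every large permutation group contains many symmetric groups acting diagonally on small sets, and on suitable ones $f$ is a random linear assignment objective. (b) The dominant coefficient of $\phi$ can be recovered from averaged derivatives, with a loss exponential only in the index of that coefficient. (c) These derivatives force a large trace norm. For small indices we show this with product test functions. For large indices we show that part of $\phi\circ f$ has substantial $L^2$ norm but only very small singular values.

We also treat the dense case of two independent Gaussian matrices, using the refined bound without amplification. There the best possible saving over enumeration is a factor $\exp(n^{3/4+o(1)})$, whatever subgroups are used (Theorem 7.1).

**Related work** The Fourier approach builds on the band limit observed in [13]. It has been used for learning matchings [11] and for ranking wireless nodes [15], where large speedups over the Gilmore–Lawler bound are reported on small instances. We know of no earlier lower bound on its number of nodes.

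The exponential time hypothesis rules out time $2^{o(n\log n)}$ for subgraph isomorphism, and hence for the QAP [3]. That result is conditional, concerns the worst case, and does not determine the exponent of $n!$. Unconditional $2^{\Omega(n)}$ bounds for linear formulations appear in [1]. On the positive side, Barvinok [2] estimates maxima of functions on group orbits by their moments, and Theorem 6.2 is an easy estimate in that spirit.

The sum of trace norms is the norm of the Fourier algebra [5]. The idea of making composite functions large in this norm by adding independent pieces goes back to Helson, Kahane, Katznelson and Rudin [8]. In our setting the pieces must be found inside an adversarial subgroup. A threshold of order $n\log n$ also occurs, in a different model, for measurements of coset states of $\mathbb S_n$ [7].

## 2 Fourier bounds and closed cosets

Let $\mathcal C=gH$ be a coset of a subgroup $H\le\mathbb S_n$. Two–sided cosets $gHg'$ are included, being cosets of conjugates of $H$. For $F\colon\mathcal C\to\mathbb C$ and a unitary irreducible representation (irrep) $\rho$ of $H$, of dimension $d_\rho$, put $\widehat F(\rho)=\mathbb E_{h\in H}F(gh)\rho(h)$. Define

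$$\|F\|_{\mathcal C}=\sum_\rho d_\rho\|\widehat F(\rho)\|_1,\qquad \|F\|_{\rm op}=\max_\rho\|\widehat F(\rho)\|.\tag{2.2}$$

For matrices, $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the trace, spectral and Frobenius norms. Inner products and $L^2$ norms of functions use the uniform probability measure. The standard facts (A1)–(A5) that we need are collected in Appendix A.

A function $\Lambda(\sigma)=\sum_i\lambda_{i,\sigma(i)}$ with real coefficients is called **linear**. For real $F$ we have $\max_{\mathcal C}F\le B_{\mathcal C}(F)$, where

$$B_{\mathcal C}(F)=\inf_\Lambda\Big[\max_{\mathcal C}\Lambda+\|F-\Lambda\|_{\mathcal C}\Big].\tag{2.3}$$

In the **plain bound** the admissible $\Lambda$ are the constants. In the **refined bound** they are all linear functions. Taking $\Lambda=0$ gives the trace norm bound of [10]. Taking $\Lambda$ to be the first order part of $F$ gives the linear assignment refinement of [10, 15].

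We say that $\mathcal C$ is **$(k,T)$–closed** if some real polynomial $\phi$ of degree at most $k$ satisfies

$$\phi(x)>B_{\mathcal C}(\phi\circ f)\qquad\text{for all }x>T.\tag{2.4}$$

This condition certifies that $f\le T$ on $\mathcal C$. We do not require $\phi$ to be positive, monotone or convex.

Let $N_k(T)$ be the least number of $(k,T)$–closed cosets that cover $\mathbb S_n$ under the plain bound. Let $N_k^{\rm lin}(T)\le N_k(T)$ be the same number under the refined bound. Singletons are $(1,\mathrm{OPT})$–closed, so the leaves of any search that prunes by (2.4) form such a cover. An exact search has $T=\mathrm{OPT}$, and a search that certifies a factor $K$ approximation has $T=K\cdot\mathrm{OPT}$.

Adding a constant to the off–diagonal entries of $A$ or $A'$ only shifts $f$, so it changes neither $N_k(\mathrm{OPT})$ nor $N^{\rm lin}_k(\mathrm{OPT})$. For exact search, our instances can therefore be made non–negative.

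PROPOSITION 2.1. *For either bound, $B_{\mathcal C}(F)\ge\mathbb E_{\mathcal C}F+\inf_\Lambda\|F-\Lambda\|_{\mathcal C}$, where $\Lambda$ ranges over the admissible functions.*

*Proof.* Given $\Lambda$, let $y=\mathbb E_{\mathcal C}(F-\Lambda)$. Separating the trivial irrep gives $\|F-\Lambda\|_{\mathcal C}=|y|+\|F-(\Lambda+y)\|_{\mathcal C}$. Moreover, $\max_{\mathcal C}\Lambda+|y|\ge\mathbb E_{\mathcal C}F$, and $\Lambda+y$ is admissible. ■

Throughout, $L=\ln n$ and $n$ is sufficiently large. "With high probability" means with probability tending to 1 as $n\to\infty$. The probabilistic inequalities that we use can be found in [17].

## 3 Linear assignment problems inside large cosets

A **frame** of size $s$ and width $w$ consists of $s$ disjoint ordered $w$–tuples of points of $\{1,\dots,n\}$, called its **columns**. The **group** of the frame is the copy of $\mathbb S_s$ that permutes the columns, preserving their internal order and fixing all other points.

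PROPOSITION 3.1. *For every $\varepsilon\in(0,1)$ there are $\beta>0$ and $m$ such that, for large $n$, every $H\le\mathbb S_n$ with $|H|\ge(n!)^\varepsilon$ contains the groups of a family of disjoint frames of size $\lceil n^\beta\rceil$ and width at most $m$, with at least $\beta n$ columns in total.*

The proof is in Appendix B.

From here to the end of Section 6, $A$ is Gaussian and $A'$ is the adjacency matrix of a fixed connected graph $\mathcal G$ of maximum degree at most $d$. We fix $\varepsilon$ and $K\ge1$, and consider only frames of width at most $m$. Positive constants $c,C,c_1,\dots$ may depend on $\varepsilon,d,K$. Put

$$q=\lfloor n^{\beta/2}\rfloor,\qquad r=\lceil L^4\rceil,\qquad R=10Kmd\,n\sqrt L.$$

Columns are **separated** if points in different columns have distance at least 3 in $\mathcal G$. The **type** of a column records its width, its ordered induced subgraph, and the number $v$ of edges leaving it. Since $\mathcal G$ is connected, $1\le v\le md$. A frame is **simple** if its columns are separated and have the same type.

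Given $g\in\mathbb S_n$, a simple frame has a matrix $M$, indexed by pairs of columns:

$$M_{a,u}=\sum_i\ \sum_{y\notin a,\ y\sim a_i}A_{g(u_i),g(y)}.\tag{3.5}$$

Here $\sim$ denotes adjacency in $\mathcal G$. By separation, each $y$ in this sum lies outside the frame and determines $a$. Different entries of $M$ therefore use disjoint sets of entries of $A$. For a fixed frame and fixed $g$, they are independent $N(0,v)$ variables.

For $a\ne a'$ and $u\ne u'$, the **increment** of the quadruple $(a,a',u,u')$ is $M_{a,u'}+M_{a',u}-M_{a,u}-M_{a',u'}$. A tilde over a matrix denotes its orthogonal projection onto the matrices with zero row and column sums.

PROPOSITION 3.2. *There are $c_1,c_2>0$ such that, with high probability, all entries of $A$ are at most $3\sqrt L$ in absolute value and the following hold for all $g\in\mathbb S_n$.*

1. *Every simple frame of size $r$ has $\|\widetilde M\|_{\rm F}^2\ge r^2/2$ and $\|\widetilde M\|\le r^{2/3}$.*
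2. *For every simple frame of size $q$ and every complex $z$ with $|z|\le c_1\sqrt L$, the matrix $Q_{a,u}=e^{zM_{a,u}}-\mu_v(z)$ has $\|Q\|\le q^{2/3}$. Here $\mu_v(z)$ depends on the frame only through $v$, and $|\mu_v(z)|\le e^{v|z|^2/2}$.*
3. *Let $\Omega$ be $[1/L,2/L]$ or $[c_2\sqrt L,\infty)$. For every simple frame of size $q$, in every square submatrix of $M$ of order at least $q/2$, at least a fraction $q^{-1/100}$ of the quadruples have increment in $\Omega$.*
4. *For any two disjoint frames of size $r$, define $A^{ii'}_{u,u'}=A_{g(u_i),g(u'_{i'})}$, where $u$ is a column of the first frame and $u'$ a column of the second. The Gram matrix of the matrices $\widetilde A^{ii'}$ has least eigenvalue at least $r^2/2$.*

*Proof.* The bound on the entries is a union bound. A statement about frames of size $s$ depends only on the frames and on $O(s)$ values of $g$, which gives $e^{O(sL)}$ cases. Since $r^{1/3}/L\to\infty$, it suffices to bound each failure probability by $e^{-cr^{4/3}}$ in parts 1 and 4, and by $e^{-q^{6/5}}$ in parts 2 and 3.

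In part 1, $\|\widetilde M\|_{\rm F}^2/v$ is chi–squared with $(r-1)^2$ degrees of freedom. Also $\|\widetilde M\|\le\|M\|$, and $\Pr(\|M\|>\sqrt v(2\sqrt r+y))\le e^{-y^2/2}$. In part 4 we have at most $m^2$ independent standard Gaussian vectors in dimension $(r-1)^2$, so the failure probability is $e^{-cr^2}$.

For part 2, clip the entries of $M$ at $\pm3md\sqrt L$. This has no effect when the entries of $A$ obey their bound. Let $\mu_v(z)$ be the mean of $e^{z\xi}$ for a clipped entry $\xi$. By symmetry, $|\mu_v(z)|\le\mathbb E\cosh(\xi\operatorname{Re}z)\le e^{v|z|^2/2}$. Choose $c_1$ so that $n^{3mdc_1}\le q^{1/100}$. The entries of $Q$ are then independent, centered, and bounded by $2q^{1/100}$. Hoeffding's inequality and a net of the unit sphere give

$$\Pr\big(\|Q\|>q^{2/3}/2\big)\le C^q\exp(-cq^{4/3-1/50}).$$

A grid of mesh $n^{-2}$ in the disc extends the estimate to all $z$.

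For part 3, an increment is $N(0,4v)$. If $c_2$ is small, it lies in $\Omega$ with probability at least $2q^{-1/100}$. Changing one entry of a submatrix changes the fraction in question by $O(q^{-2})$. The bounded differences inequality gives failure probability $\exp(-cq^{2-1/50})$, and there are at most $4^q$ submatrices. ■

Assume from now on that these properties hold. Fix a coset $\mathcal C=gH$ with $|H|\ge(n!)^\varepsilon$, and take the frames of Proposition 3.1.

Each column is within distance 2 of only $O(1)$ others, and there are $O(1)$ types. We can thus keep $cn$ separated columns of one type. Cut what remains of each frame into frames of size $q$, discarding $o(n)$ leftover columns in total. For $h$ in the product of the groups of these frames,

$$f(gh)=x_0+\sum_aM_{a,h(a)},\tag{3.6}$$

where each column uses the matrix of its own frame and $x_0$ does not depend on $h$. Indeed, no edge joins two columns, and the edges inside columns contribute a constant because the types agree.

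Any partial sum of the terms $M_{a,h(a)}$ has absolute value at most $3mdn\sqrt L\le R/2$. Also $|x_0|$ and $|f|$ are at most $\frac32dn\sqrt L$. Hence all values of $f$, and the number $K\cdot\mathrm{OPT}+1$, lie within $R$ of $x_0$.

Divide the frames as evenly as possible into **working frames** and **reserve frames**. Each family has at least $cn$ columns. For a transposition $\tau_i=(a_i\,a_i')$ of two columns of one frame, let $\delta_i(h)$ be the increment of $(a_i,a_i',h(a_i),h(a_i'))$. For disjoint transpositions, (3.6) gives

$$f\Big(gh\prod_{i\in I}\tau_i\Big)=f(gh)+\sum_{i\in I}\delta_i(h).\tag{3.7}$$

PROPOSITION 3.3. *(a) Suppose that one of the two families has $t$ columns, and let $\ell\le t/8$. Let each of $\Omega_1,\dots,\Omega_\ell$ be one of the intervals in Proposition 3.2(3). Then the family has disjoint transpositions $\tau_1,\dots,\tau_\ell$ such that, for at least a fraction $q^{-\ell/100}$ of all $h$, we have $\delta_i(h)\in\Omega_i$ for every $i$.*

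*(b) There is a constant $\theta\in(0,1]$ such that, for every $1\le j\le nL$, the contribution of the reserve frames to the sum in (3.6) takes $2j+1$ values that are pairwise at least $\theta R/j$ apart.*

*Proof.* Assign the indices $i$ to frames, at most $q/4$ to each. Choose $h$ uniformly, and choose each pair $(a_i,a_i')$ uniformly from the unused columns of its frame. Given the earlier quadruples, the $i$th is uniform in a square submatrix of order at least $q/2$. So all increments lie in their intervals with probability at least $q^{-\ell/100}$. Fixing the best choice of transpositions proves (a).

For (b), apply (a) to the reserve. It gives one $h$ with $\lfloor t/16\rfloor$ increments of size at least $c_2\sqrt L$ and $\lfloor c_2L^{3/2}/4\rfloor$ increments in $[1/L,2/L]$. The small increments sum to at most $c_2\sqrt L/2$. Taking an initial segment of each list in (3.7) therefore gives at least $cnL^{3/2}$ values that are pairwise $1/L$ apart. Sort them and select $2j+1$ with evenly spaced ranks. ■

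## 4 Recovering a coefficient from averaged derivatives

Different powers of $f$ could cancel in $\phi\circ f$. The next result limits such cancellation. Its loss depends on the index $j$ of the dominant coefficient, and not on the degree of the polynomial.

PROPOSITION 4.1. *Let $\theta\in(0,1]$ and $\Theta=64e^{10}/\theta^2$. Let $\psi(x)=\sum_i\alpha_ix^i$ be a real polynomial with $|\alpha_i|(\Theta R)^i\le1$ for all $i\ge1$, with equality at $i=j$. Let $\mathcal X\subset[-R/2,R/2]$ consist of $2j+1$ points that are pairwise at least $\theta R/j$ apart. Let $Y$ be a sum of independent real random variables, each confined to an interval of length $R/(8j)$, with $|Y|\le R/2$. Then for $1\le\ell\le j$,*

$$\max_{x\in\mathcal X}\big|\mathbb E\,\psi^{(\ell)}(x+Y)\big|\ge\Theta^{-2j}\,\ell!\,R^{-\ell}.\tag{4.8}$$

*Proof.* Rescale so that $R=1$. Let $\psi_0$ be the part of $\psi$ of degree at most $2j$, and put

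$$u(x)=\mathbb E\,\psi_0^{(\ell)}(x+Y)/\ell!,\qquad U=\max_{\mathcal X}|u|.$$

For complex $|z|\le1$, Lagrange interpolation gives

$$|u(z)|\le U\sum_{i=0}^{2j}\frac{(2j/\theta)^{2j}}{i!\,(2j-i)!}\le(2e/\theta)^{2j}U.$$

By Cauchy's estimate, $|u^{(i)}(0)|\le i!\,(2e/\theta)^{2j}U$.

Let $W(z)=\mathbb Ee^{zY}$, which factors over the summands of $Y$. For $|z|\le8j$, each factor is an average of non–zero numbers whose arguments lie in an interval of length 1. So $W$ has no zeros in this disc, and $4j-\ln|W|$ is a non–negative harmonic function there, equal to $4j$ at the origin. Harnack's inequality gives $|W(z)|\ge e^{-8j}$ for $|z|\le4j$. Hence $1/W(z)=\sum_iw_iz^i$ with $|w_i|\le e^{8j}(4j)^{-i}$.

As an identity of polynomials, $\ell!\,u=W(d/dx)\,\psi_0^{(\ell)}$. Inverting the operator gives

$$j!\,\alpha_j=\ell!\sum_iw_i\,u^{(j-\ell+i)}(0).$$

Only terms with $j-\ell+i\le2j$ contribute, and for these $(j-\ell+i)!\le(j-\ell)!\,(2j)^i$. Thus

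$$\Theta^{-j}=|\alpha_j|\le2e^{8j}(2e/\theta)^{2j}U\le(\Theta/8)^jU,$$

so $U\ge8^j\Theta^{-2j}$. Finally, on $[-1,1]$,

$$|(\psi-\psi_0)^{(\ell)}|/\ell!\le\sum_{i>2j}(2/\Theta)^i\le4^j\Theta^{-2j}.$$

Subtracting proves (4.8). ■

## 5 The trace norm of the amplified objective

Call $\mathcal G$ **$\gamma$–joined** if any two disjoint sets of at least $\gamma n$ vertices have an edge between them. Set $\gamma=\beta/10$, which depends only on $\varepsilon$.

PROPOSITION 5.1. *There is a $\kappa=\kappa(\varepsilon,d,K)>0$ such that the following holds for large $n$ on the event of Proposition 3.2. Let $\mathcal C$ be a coset of size at least $(n!)^\varepsilon$, with $x_0$ as in (3.6). For every real polynomial $\phi$ of degree at most $\kappa nL$ and every constant $\Lambda$,*

$$\|\phi\circ f-\Lambda\|_{\mathcal C}\ \ge\max_{|x|,|x'|\le R}\big|\phi(x_0+x)-\phi(x_0+x')\big|.\tag{5.9}$$

*If $\mathcal G$ is $\gamma$–joined, (5.9) holds for every linear $\Lambda$.*

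*Proof.* We take $\kappa\le\min(1,c_1)$ and impose one more condition in Case 2. Let $\theta$ and $\Theta$ be as in Propositions 3.3 and 4.1, and put $R_1=\Theta R$. These quantities do not depend on $\kappa$.

Write $\psi(x)=\phi(x_0+x)=\sum_i\alpha_ix^i$, which we may assume is not constant. Choose $j\ge1$ maximizing $|\alpha_j|R_1^j$, and scale $\phi$ and $\Lambda$ so that this maximum is 1. The right side of (5.9) is then at most $2\sum_{i\ge1}\Theta^{-i}\le1$. With $F=\phi\circ f$ and $\nu=\|F-\Lambda\|_{\mathcal C}$, it remains to show that $\nu\ge1$.

By (A2), $F-\Lambda$ has norm at most $\nu$ on every subcoset of $\mathcal C$. Let $\mathcal X$ be the set of $2j+1$ values from Proposition 3.3(b).

**Case 1: $j\le n/L^5$, and either $j\ge2$ or $\Lambda$ is constant.** Cut the working frames into $b\ge cn/r$ frames of size $r$, keeping leftover columns fixed. For $x\in\mathcal X$, fix the reserve so that it contributes $x$. This defines a subcoset with group $(\mathbb S_r)^b$.

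Let $X_p(h)=\sum_{a\in p}M_{a,h(a)}$ be the contribution of frame $p$. These variables are independent, and

$$\widetilde X_p=X_p-\mathbb EX_p=\sum_{a\in p}\widetilde M_{a,h(a)}$$

is supported on the standard irrep of the $p$th factor. By (A5) and Proposition 3.2(1),

$$\frac{\operatorname{Var}X_p}{\|\widetilde X_p\|_{\rm op}}=\frac{\|\widetilde M\|_{\rm F}^2}{\|\widetilde M\|}\ge\frac{r^{4/3}}2.\tag{5.10}$$

We use the zero bias transformation [6]. Let $X_p^*$ have density $y\mapsto\mathbb E[\widetilde X_p1_{X_p>y}]/\operatorname{Var}X_p$. It lies between the extreme values of $X_p$, and for every polynomial $u$,

$$\mathbb E[\widetilde X_p\,u(X_p)]=\operatorname{Var}X_p\cdot\mathbb E\,u'(X_p^*).$$

For a set $I$ of $j$ frames, put $G_I=\prod_{p\in I}\widetilde X_p/\|\widetilde X_p\|_{\rm op}$. These functions have operator norm 1 and are supported on distinct irreps. They are orthogonal to $\Lambda$, because a linear function is a sum of terms that each depend on at most one frame. Applying (A1), and then the zero bias identity once for each $p\in I$, gives

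$$\nu\ge\sum_I|\langle F,G_I\rangle|\ge(r^{4/3}/2)^j\sum_I\big|\mathbb E\,\psi^{(j)}(x+Y_I)\big|.$$

Here $Y_I$ is the contribution of the working columns, with $X_p$ replaced by an independent $X_p^*$ for each $p\in I$. It does not depend on $x$, and $|Y_I|\le R/2$. Its summands lie in intervals of length $O(L^{9/2})$, whereas $R/(8j)\ge L^{11/2}$.

We may therefore sum over $x$ and apply Proposition 4.1 to each $I$. Since $j\le b/2$,

$$(2j+1)\,\nu\ge\Big(\frac{r^{4/3}}{2\Theta^2R}\Big)^j\binom bj\,j!\ge\Big(\frac{r^{4/3}b}{4\Theta^2R}\Big)^j\ge(cL^{5/6})^j.$$

Hence $\nu\ge1$.

**Case 2: $j>n/L^5$.** Let $t$ be the number of working columns and put $\ell=\min(j,\lfloor t/8\rfloor)$, so that $\ell\ge n/L^5$. Choose $\tau_1,\dots,\tau_\ell$ in the working frames by Proposition 3.3(a), with every $\Omega_i=[1/L,2/L]$.

Let $P$ be the product of the groups of the working frames. For $x\in\mathcal X$, let $\mathcal C_x\subset\mathcal C$ be a coset of $P$ obtained by fixing the reserve so that it contributes $x$. We regard functions on $\mathcal C_x$ as functions of $h\in P$.

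Let $D=\prod_i(1-\tau_i)/2$, acting by right translation. This is an orthogonal projection, and it does not increase $\|\cdot\|_{\rm op}$. It annihilates every function of the images of fewer than $\ell$ columns, since some $\tau_i$ misses those columns. In particular, $D\Lambda=0$.

We first bound $\|DF\|_{\rm op}$ from above. For $|z|\le c_1\sqrt L$, Proposition 3.2(2) lets us expand

$$e^{z(f-x_0)}=e^{zx}\sum_{s=0}^t\mu_v(z)^{t-s}E_s,\qquad E_s(h)=\sum_{|U|=s}\ \prod_{a\in U}Q_{a,h(a)},$$

where $U$ ranges over sets of working columns. The operator $D$ annihilates $E_s$ for $s<\ell$. For the other terms, reindexing the sets $U$ gives

$$E_s(h_1h_2^{-1})=\sum_{|U|=s}\ \prod_{a\in U}Q_{h_2(a),h_1(a)}.$$

The term of a fixed $U$ depends only on $h_1|_U$ and $h_2|_U$. As a matrix indexed by these restrictions, it is a submatrix of a tensor product of $s$ matrices, each of norm at most $q^{2/3}$. The restriction of a uniform $h$ is uniform on a set of size at least $(q/e)^s$, because $q(q-1)\cdots(q-i+1)\ge(q/e)^i$. So the term defines an operator of norm at most $(eq^{-1/3})^s$ on $L^2(P)$. By (A4), for $s\ge\ell$,

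$$\|E_s\|_{\rm op}\le\binom ts(eq^{-1/3})^s\le(e^2L^5q^{-1/3})^s\le(q^{-1/4}/2)^s.$$

Summing over $s$ yields

$$\|De^{z(f-x_0)}\|_{\rm op}\le\exp\big(|z|R/2+mdn|z|^2/2\big)\,q^{-\ell/4}.$$

For $1\le i\le\kappa nL$, use Cauchy's formula on the circle $|z|=i/R_1$. This circle lies in the permitted disc, and the exponent above is at most $i/2$ on it. Therefore

$$\|D(f-x_0)^i\|_{\rm op}\le i!\,(R_1/i)^i\,e^{i/2}\,q^{-\ell/4}.$$

Since $|\alpha_i|R_1^i\le1$ and $\sum_ii!\,i^{-i}e^{i/2}$ converges, $\|DF\|_{\rm op}\le Cq^{-\ell/4}$. By (A1), on every $\mathcal C_x$,

$$\|DF\|_2^2=\langle F-\Lambda,DF\rangle\le C\nu\,q^{-\ell/4}.\tag{5.11}$$

Next we bound $\|DF\|_2$ from below. By (3.7) and the fundamental theorem of calculus,

$$DF(h)=(-\tfrac12)^\ell\prod_i\delta_i(h)\cdot\mathbb E\,\psi^{(\ell)}(x+Y_h),\qquad Y_h=\sum_aM_{a,h(a)}+\sum_i\delta_i(h)\,\xi_i.$$

Here $a$ runs over the working columns, and the $\xi_i$ are independent and uniform on $[0,1]$. The variable $Y_h$ does not depend on $x$. Its values are convex combinations of contributions of the working frames, so $|Y_h|\le R/2$.

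For at least a fraction $q^{-\ell/100}$ of all $h$, every $\delta_i(h)$ lies in $[1/L,2/L]$. Since $2/L\le R/(8j)$, Proposition 4.1 applies to each such $h$. Thus

$$\sum_{x\in\mathcal X}\|DF\|_{L^2(\mathcal C_x)}^2\ge q^{-\ell/100}(2L)^{-2\ell}\,\Theta^{-4j}(\ell!\,R^{-\ell})^2\ge\Theta^{-4j}q^{-\ell/50},\tag{5.12}$$

where the last step uses $\ell!\,R^{-\ell}\ge L^{-6\ell}$.

We can ensure that $\Theta^{4j}\le q^{\ell/10}$. If $\ell=j$, this holds for large $n$. Otherwise $\ell\ge cn$ and $j\le\kappa nL$, so it holds once $\kappa$ is small enough. Comparing (5.11) with (5.12) now gives $C(2j+1)\nu\ge q^{\ell/8}$, and hence $\nu\ge1$.

**Case 3: $j=1$, $\Lambda$ is linear, and $\mathcal G$ is $\gamma$–joined.** Return to the original frames of Proposition 3.1 and cut them into frames of size $r$. We work on the subcoset through $g$ of the product of their groups.

Let $e_{pp'}\le mdr$ be the number of edges between frames $p$ and $p'$. Split the frames into two families, each covering at least $2\gamma n$ points. A maximal matching between the families has at least $\gamma n$ edges, so $\sum_{p<p'}e_{pp'}\ge\gamma n$.

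Fix a pair with $e_{pp'}\ge1$. Let $A^{ii'}$ be as in Proposition 3.2(4), and put $J^{ii'}_{a,a'}=A'_{a_i,a'_{i'}}$. The component of $f$ on the tensor product of the standard irreps of $p$ and $p'$ is

$$G_{pp'}(h)=\sum_{i,i'}\sum_{a,a'}\widetilde A^{ii'}_{h(a),h(a')}\,\widetilde J^{ii'}_{a,a'}.$$

Each $J^{ii'}$ is a zero–one matrix with at most $d$ ones in any row or column. Hence $\|\widetilde J^{ii'}\|_{\rm F}^2\ge(1-2d/r)\|J^{ii'}\|_{\rm F}^2$. By (A5) and Proposition 3.2(4),

$$\|G_{pp'}\|_2^2=\frac{\big\|\sum_{i,i'}\widetilde A^{ii'}\otimes\widetilde J^{ii'}\big\|_{\rm F}^2}{(r-1)^2}\ge\frac{e_{pp'}}4,\qquad\|G_{pp'}\|_{\rm op}\le\frac{\|G_{pp'}\|_2}{r-1}.$$

Our normalization gives $|\alpha_1|=1/R_1$. On $[-R,R]$ it also gives $|\psi'-\alpha_1|\le1/(2R_1)$ and $|\psi''|\le3/R_1^2$. When all frames other than $p,p'$ are held fixed, $f$ varies by $O(r\sqrt L)$. Expand $\psi$ to first order on this range, and then average over the other frames. We obtain

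$$\operatorname{sgn}(\alpha_1)\langle F,G_{pp'}\rangle\ge\frac{\|G_{pp'}\|_2^2}{2R_1}-\frac{Cr^2L}{R_1^2}\|G_{pp'}\|_2\ge\frac{\|G_{pp'}\|_2^2}{3R_1}.$$

The functions $G_{pp'}$ are orthogonal to $\Lambda$ and are supported on distinct irreps. So (A1) gives

$$\nu\ge\frac{r-1}{6R_1}\sum_{p<p'}\sqrt{e_{pp'}}\ge\frac{(r-1)\,\gamma n}{6R_1\sqrt{mdr}}\ge cL^{3/2}\ge1.\qquad■$$

## 6 The number of nodes

Together with Proposition 2.1, this estimate yields the main lower bound.

THEOREM 6.1. *For every $\varepsilon\in(0,1)$ there is a $\gamma>0$, and for all $d\ge2$ and $K\ge1$ there is a $\kappa>0$, with the following property. Let $A$ be Gaussian, and let $A'$ be the adjacency matrix of a fixed connected $n$–vertex graph $\mathcal G$ of maximum degree at most $d$. With high probability, for all $k\le\kappa n\ln n$,*

$$N_k(K\cdot\mathrm{OPT})\ge(n!)^{1-\varepsilon}.$$

*If $\mathcal G$ is $\gamma$–joined, the same bound holds for $N_k^{\rm lin}(K\cdot\mathrm{OPT})$.*

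*Proof.* Let $T=K\cdot\mathrm{OPT}$, let $|\mathcal C|\ge(n!)^\varepsilon$, and let $\deg\phi\le k$. Both $T+1$ and the values of $f$ lie within $R$ of $x_0$. Propositions 5.1 and 2.1 give

$$\phi(T+1)\le\mathbb E_{\mathcal C}(\phi\circ f)+\inf_\Lambda\|\phi\circ f-\Lambda\|_{\mathcal C}\le B_{\mathcal C}(\phi\circ f).$$

So (2.4) fails. Every closed coset therefore has fewer than $(n!)^\varepsilon$ elements. ■

By the expander mixing lemma, a $d$–regular graph is $\gamma$–joined if its non–trivial eigenvalues are less than $\gamma d$ in absolute value. Such graphs exist with $d$ a constant depending on $\varepsilon$.

The last assertion of the theorem does need an extra hypothesis. For the TSP with $n$ even, fixing every second position makes $f$ linear, so $N_1^{\rm lin}(\mathrm{OPT})\le n!/(n/2)!$.

The range of degrees in Theorem 6.1 is optimal up to the constant.

THEOREM 6.2. *Let $A$ and $A'$ be as in Theorem 6.1.*

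1. *For every $\kappa>0$ there is an $\varepsilon'>0$ such that $N_k(\mathrm{OPT})\le(n!)^{1-\varepsilon'}$ with high probability for $k\ge\kappa n\ln n$. Cosets of the standard subgroups $\mathbb S_s$ suffice.*
2. *There is a $C=C(d)$ such that, for every $\eta\in(0,1]$, we have $N_k((1+\eta)\mathrm{OPT})=1$ with high probability for $k\ge C\eta^{-1}n\ln n$.*

*Proof.* Apply Proposition 3.3(b) to $H=\mathbb S_n$, with $\varepsilon=1/2$ and $K=1$. It shows that $\max f-\min f\ge cn\sqrt L$ with high probability. Since $f$ and $-f$ have the same law, $\mathbb E\,\mathrm{OPT}\ge cn\sqrt L/3$. As a function of $A$, $\mathrm{OPT}$ is $\sqrt{dn}$–Lipschitz. Gaussian concentration therefore gives $\mathrm{OPT}\ge c_3n\sqrt L$ with high probability.

Call $\sigma$ exceptional if $|f(\sigma)|>\mathrm{OPT}/2$. Each $f(\sigma)$ has variance at most $dn$. Applying the Gaussian tail bound at $c_3n\sqrt L/2$ and then Markov's inequality, with high probability there are at most $(n!)^{1-c}$ exceptional permutations.

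For part 1 we may take $k$ even. Let $s\le n$ be largest with $s!\le4^k$. Suppose that a coset $\mathcal C$ of $\mathbb S_{s'}$, with $s'\le s$, contains no exceptional permutation. Then (A3) gives $\|f^k\|_{\mathcal C}\le\mathrm{OPT}^k$, so $\mathcal C$ is closed. Start from the cosets of $\mathbb S_s$ and split along the standard chain until every coset is closed. An exceptional permutation has at most $n$ ancestors, each with at most $n$ children. The resulting cover thus has size at most

$$n!/s!+n^2(n!)^{1-c}.\tag{6.13}$$

Part 1 follows, since $s!\ge\min(n!,4^k/n)$.

For part 2, let $f_*=\max|f|$, which is $O(\mathrm{OPT})$, and take $\phi(x)=(x+f_*)^k$. By (A3), $\|\phi\circ f\|_{\mathbb S_n}\le\sqrt{n!}\,(\mathrm{OPT}+f_*)^k$. For the stated $k$ this is at most $\phi((1+\eta)\mathrm{OPT})$. ■

## 7 Dense instances

Now let $A$ and $A'$ be independent Gaussian matrices, and let $k=1$. Here even cosets of subexponential size fail to be closed. Such small groups need not contain frames, so we use abelian subgroups instead.

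Let $V$ and $W$ be the complex permutation representations of $\mathbb S_n$ on points and on unordered pairs. Call a character of an abelian subgroup **second order** if it occurs in $W$ but not in $V$.

PROPOSITION 7.1. *There is an absolute constant $C$ such that, for large $n$, every $H\le\mathbb S_n$ with $\ln|H|\ge Cn^{3/4}L^3$ has an abelian subgroup $Z$ with at least $n^{3/2}L^2/5$ second order characters, no two of which are complex conjugates.*

*Proof.* Sabatini [14], extending work of Pyber, proved that every finite group $H$ of order at least 3 has a nilpotent subgroup $P$ with $|P|\ge|H|^{1/(32\log\log|H|)}$. In our case $\ln|P|\ge c\ln|H|/L$. Let $Z$ be a maximal abelian normal subgroup of $P$. Since $P$ is nilpotent, $Z$ is its own centralizer in $P$.

At most $n$ characters of $Z$ occur in $V$. Each has order at most $n$, and together they generate the dual group. Choose a minimal generating set $\chi_1,\dots,\chi_t$ among them, so that $|Z|\le n^t$. The group $P$ permutes the characters occurring in $V$, and an element fixing every $\chi_i$ centralizes $Z$. Hence $|P:Z|\le n^t$. It follows that $t\ge\ln|P|/(2L)\ge n^{3/4}L$ if $C$ is large.

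By minimality, the $\binom t2$ products $\chi_i\chi_{i'}$ with $i<i'$ are distinct. They occur in $\operatorname{Sym}^2V\cong V\oplus W$. Discard the at most $n$ that occur in $V$, and keep one from each conjugate pair. ■

THEOREM 7.1. *Let $A,A'$ be independent Gaussian matrices, and fix $K\ge1$. With high probability,*

$$n!\,e^{-Cn^{3/4}\ln^3n}\ \le\ N_1^{\rm lin}(K\cdot\mathrm{OPT})\ \le\ N_1^{\rm lin}(\mathrm{OPT})\ \le\ n!\,e^{-\frac12n^{3/4}\ln n},$$

*where $C$ is an absolute constant. The upper bound uses only cosets of the standard subgroups $\mathbb S_s$.*

*Proof.* Regard $A$ and $A'$ as vectors in $W$. With high probability $|A'|\le n$. Given such an $A'$, each $f(\sigma)$ is normal with variance at most $n^2$. Hence $\max|f|\le2n^{3/2}\sqrt L$ with high probability.

*Lower bound.* Fix $g$ and an abelian group $Z$ with the characters described in Proposition 7.1. For $h\in Z$ we have $f(gh)=\langle hA',g^{-1}A\rangle$. The coefficient of a character $\chi$ in this function is the inner product of the projections of $A'$ and $g^{-1}A$ onto the isotypic space $W_\chi$.

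For distinct non–conjugate characters these coefficients are independent, because the real parts of the spaces $W_\chi+W_{\bar\chi}$ are orthogonal. The real part of each coefficient is $1$ or $\frac12$ times an inner product of two independent standard Gaussian vectors. So the coefficient has modulus at least $\frac12$ with probability at least $\frac1{10}$. Linear functions have no second order characters in their expansion. Chernoff's bound gives

$$\inf_{\Lambda\ \rm linear}\|f-\Lambda\|_{gZ}\ge n^{3/2}L^2/200,\tag{7.14}$$

except with probability $\exp(-cn^{3/2}L^2)$.

There are too many abelian subgroups for a direct union bound. However, the event just used depends on $Z$ only through the family of its second order isotypic spaces, and we can count these families.

Let $Z^+\ge Z$ be the direct product of the groups that $Z$ induces on its orbits. Each factor is regular and abelian, so $|Z^+|\le2^n$. The group $Z^+$ is specified by an ordering of the points, the orbit sizes and the isomorphism types of the factors, which gives at most $n!\,4^n$ possibilities.

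At most $n^2$ characters of $Z^+$ occur in $V\oplus W$, and the family is determined by which of them agree on $Z$. This in turn is determined by the group generated by those of their ratios that are trivial on $Z$. That group has order at most $2^n$, so $n$ of the ratios generate it. There are thus at most $n!\,4^nn^{4n}$ families. After a union bound over these and over $g$, (7.14) holds for all $g$ and $Z$ simultaneously with high probability.

By (A2) and Proposition 2.1, every coset with $\ln|\mathcal C|\ge Cn^{3/4}L^3$ then has refined bound

$$B_{\mathcal C}(f)\ge n^{3/2}L^2/200-\max|f|>K\cdot\mathrm{OPT}.$$

A polynomial of degree at most 1 satisfying (2.4) has positive slope, and for it (2.4) is equivalent to $B_{\mathcal C}(f)\le T$. So none of these cosets is closed.

*Upper bound.* We first show that $\mathrm{OPT}\ge cn^{3/2}\sqrt L$ with high probability. A permutation $\pi$ with at most $n/2$ fixed points moves at least $n^2/4$ pairs. Therefore $|A'-\pi A'|^2$ is at least a sum of $n^2/12$ independent squares of $N(0,2)$ variables. By a union bound, with high probability $|A'-\pi A'|\ge cn$ for all such $\pi$. Greedy selection gives $(n!)^{1/2-o(1)}$ permutations, any two of which agree in at most $n/2$ places. Conditionally on $A'$, Sudakov's inequality and Gaussian concentration now prove the claim.

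Let $s=\lfloor n^{3/4}\rfloor$. With high probability, the restrictions of $A$ and $A'$ to the pairs inside any $s$ points have norm at most $s$. On a coset $\mathcal C$ of $\mathbb S_{s'}$ with $s'\le s$, the terms of $f$ that involve a fixed position form a linear function. By (A2), the remaining terms have $\|\cdot\|_{\mathcal C}\le s^2$.

Let $\Lambda$ be the sum of the constant and first order components of $f$ on $\mathcal C$. Then $\|f-\Lambda\|_{\mathcal C}\le s^2$, so $B_{\mathcal C}(f)\le\max_{\mathcal C}f+2s^2$. Since $s^2=o(\mathrm{OPT})$, the coset is closed unless it contains a permutation with $f>\mathrm{OPT}/2$. As before, there are at most $(n!)^{1-c}$ of these with high probability. The count (6.13) applies, and $\ln s!=(\frac34-o(1))n^{3/4}L$. ■

## 8 Conclusions

For Gaussian weights on a connected graph of bounded degree, no choice of subgroups and no polynomial of degree $o(n\log n)$ lets the plain Fourier bound save a fixed power of $n!$ over enumeration. Degree of order $n\log n$ does. On sufficiently good expanders, the refined bound also needs $(n!)^{1-\varepsilon}$ nodes at degree $o(n\log n)$. On dense Gaussian instances without amplification, the original chain with the refined bound is already optimal, up to logarithmic factors in the exponent of the saving.

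These are limits on one family of bounds. They do not show that the instances are hard for other algorithms, and they do not cover searches that also prune with Gilmore–Lawler or semidefinite bounds. We have not determined the effect of peak amplification on dense instances.

## 9 Appendix A: Facts from Fourier analysis

The norms (2.2) do not depend on the coset representative. The following facts are standard consequences of Schur orthogonality and the singular value decomposition; see [5] for the Fourier algebra.

**(A1) Duality.** We have $|\langle F,G\rangle|\le\|F\|_{\mathcal C}\|G\|_{\rm op}$. More generally, if non–zero functions $G_i$ are supported on disjoint sets of irreps, then $\sum_i|\langle F,G_i\rangle|/\|G_i\|_{\rm op}\le\|F\|_{\mathcal C}$.

**(A2) Restriction.** The norm $\|F\|_{\mathcal C}$ is the minimum of $|u||u'|$ over all expressions $F(gh)=\langle\pi(h)u,u'\rangle$, where $\pi$ is a unitary representation of $H$. In particular, restricting $F$ to a subcoset does not increase its norm.

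**(A3) Comparison.** We have $\|F\|_\infty\le\|F\|_{\mathcal C}\le\sqrt{|H|}\,\|F\|_2$.

**(A4) Convolution.** The number $\|F\|_{\rm op}$ is the norm of the operator on $L^2(H)$ with kernel $F(gh_1h_2^{-1})$. It is multiplicative for products of functions on different factors of a direct product.

**(A5) A single irrep.** If $\rho$ is an irrep with real matrices and $F(gh)=\operatorname{tr}(\rho(h)^\top N)$, then $\widehat F(\rho)=N/d_\rho$ and all other coefficients vanish. Thus $\|F\|_2^2=\|N\|_{\rm F}^2/d_\rho$ and $\|F\|_{\rm op}=\|N\|/d_\rho$.

## 10 Appendix B: Proof of Proposition 3.1

Large permutation groups are known to contain elements of bounded support [9]. We derive the form that we need by the usual structure forest argument, using three classical results.

- A primitive group of degree $s$ that does not contain the alternating group has order at most $4^s$ (Praeger and Saxl [12]).
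- A subdirect product of non–abelian simple groups is a direct product of full diagonal subgroups on disjoint sets of factors (Scott [16]).
- A primitive group containing a 3–cycle contains the alternating group (Jordan; see [4]).

Put $m_0=\lceil24/\varepsilon\rceil$ and $n_0=n^{\varepsilon/16}$. We first find one frame in any group $H\le\mathbb S_n$ with $|H|\ge n^{\varepsilon n/2}$.

On each orbit, choose a maximal chain of block systems. The blocks form an $H$–invariant forest whose leaves are the points. The stabilizer of an internal node $y$ induces a primitive group $P_y$ on its $d_y\ge2$ children, which have equal size. We have $\sum_yd_y\le2n$.

Call $y$ **special** if $d_y\ge n_0$, the group $P_y$ contains the alternating group, and the children of $y$ have size at most $m_0$. Call the children of special nodes **cells**. Special nodes are disjoint, since $n_0>m_0$, and $H$ permutes them.

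If $y$ is not special, then either $|P_y|\le n_0^{d_y}$, or its children have size greater than $m_0$. At most $2n/m_0$ nodes have size greater than $m_0$. Hence

$$\Pi=\prod_{y\ \text{not special}}|P_y|\le n_0^{2n}\,n^{2n/m_0}.$$

Let $H_1$ be the subgroup fixing every node that is not properly contained in a special node. Let $H_2\le H_1$ also fix every cell setwise. Once the image of $y$ is known, there are at most $|P_y|$ possibilities for the images of its children. Therefore $|H:H_1|\,|H_2|\le\Pi$.

Let $H_3$ consist of the elements of $H_1$ that act evenly on the cells of each special node. It is normal in $H$, contains $H_2$, and has index at most $2^n$ in $H_1$. By normality, it induces either the trivial or the alternating group on the cells of each special node.

By Scott's lemma, $H_3/H_2$ is a direct product of alternating groups of degrees $s_i\ge n_0$, acting on the cells of disjoint sets of special nodes. Every automorphism of these alternating groups is induced by a permutation. So the cells moved by the $i$th factor can be merged into $s_i$ **stacks**, of a common size $w_i$, which the factor permutes naturally.

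If every $w_i$ exceeded $m_0$, then $\sum_is_i\le n/m_0$, and we would have

$$|H|\le2^n\,\Pi\,n^{n/m_0}\le2^nn^{\varepsilon n/4},$$

a contradiction. Fix a factor with $w_i\le m_0$, and a prime $p$ with $m_0<p\le2m_0$.

Given $p$ of its stacks, lift a $p$–cycle on them to an element $h\in H_3$, and put $z=h^{m_0!}$. Cells have size at most $m_0$, and $h$ fixes every cell outside these stacks and every point outside the special nodes. So $z$ fixes all points outside the $p$ stacks. It permutes those stacks cyclically, and $z^p=1$ because $h^p\in H_2$.

Choose as many sets of $p$ stacks as possible that share one common stack and are otherwise disjoint. Order the common stack, and transport this order to the others using the corresponding elements $z$. This gives a frame of size at least $n_0-p$, in whose group these elements are $p$–cycles.

They generate a group that is transitive on the columns. It is primitive, since a $p$–cycle that moved a non–singleton block would move at least $2p$ columns. It contains a 3–cycle, namely the commutator of two of the generators. So $H$ contains the alternating group of the frame. Now concatenate the columns in pairs. We obtain a frame of size at least $n_0/3$ and width at most $m=2m_0$ whose full group lies in $H$.

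Finally, put $\beta=\varepsilon/(20m_0)$ and keep $\lceil n^\beta\rceil$ columns of this frame. Starting from $|H|\ge(n!)^\varepsilon$, repeat the construction in the pointwise stabilizer of all points used so far. While fewer than $\beta n$ columns have been used, this stabilizer has order at least $(n!)^\varepsilon n^{-m\beta n}\ge n^{\varepsilon n/2}$. The process therefore continues until there are at least $\beta n$ columns. ■
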